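\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pen}{\operatorname{pen}}

\title{On optimally penalised estimation of skew normal\\ and other singular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The skew normal model has singular Fisher information at symmetry. Its shape is commonly estimated by penalised likelihood, with a coefficient fixed by bias correction or chosen by cross-validation. We determine the best penalty and how much a data-driven choice can add. For smooth models with a generic singularity of odd order, we characterise the risks attainable to second order by arbitrary estimators and by arbitrary non-random penalties, under both squared error and generalisation error. In the skew normal model, consider the maximum mean square error of the variance-stabilised skewness relative to the Cram\'er--Rao bound. It exceeds one by a constant under multifold cross-validation, and by at least order $n^{-1/3}$ under a quadratic penalty with any non-random coefficient. The best non-random penalty behaves like $0.180\,n^{1/6}|\gamma_1|$, where $\gamma_1$ is Pearson's index, and has excess $0.194\,n^{-2/3}$. The minimax excess is smaller by exactly the factor $2^{1/3}$ and is attained by a penalty driven by the sample kurtosis. Thus the classical second-order optimality of likelihood methods fails at the singularity.
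\end{abstract}

\section{Introduction}

The skewness of a population is often of interest in its own right, and in many applications it is weak. A standard model for it is the skew normal family of Azzalini (1985), generated by location and scale changes of the density $2\phi(x)\Phi(\alpha x)$. At $\alpha=0$ its Fisher information is singular, and the maximum likelihood estimator (MLE) of $\alpha$ converges only at the rate $n^{-1/6}$ (Chiogna, 2005; Hallin and Ley, 2014). Rotnitzky et al.\ (2000) gave the limit theory for general singularities of this type. See Yang and Wu (2026) for recent work on minimax risk near non-identification.

Several authors have proposed maximum penalised likelihood estimation (MPLE) of $\alpha$. Building on Firth (1993) and Sartori (2006), Azzalini and Arellano-Valle (2013) subtracted $0.876\log(1+0.856\alpha^2)$ from the log-likelihood. Zhang and Wang (2024) argued that a fixed coefficient regularises too little near symmetry, where it ought to diverge, and chose it by multifold cross-validation. They studied the resulting estimator at a fixed $\alpha\ne0$ and at $\alpha=0$. For tuning in regular models, see D{\ae}hlen et al.\ (2026). The proposal of Zhang and Wang raises two questions which pointwise limits cannot settle. Which penalty is best, and how should it grow with $n$? Can a data-driven penalty do better than every pre-specified one?

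In regular models such questions are answered by second-order efficiency. Up to relative order $n^{-1}$, nothing improves on a suitably bias-adjusted MLE (Fisher, 1925; Rao, 1961; Efron, 1975; Pfanzagl and Wefelmeyer, 1978), and the minimax adjustment solves an eigenvalue problem (Levit, 1980; Bickel, 1981). Hirukawa et al.\ (2026) is a recent contribution to this theory. The MLE is known to lose this property for non-smooth densities such as the double exponential (Akahira and Takeuchi, 1981). The skew normal density is analytic, and the centred parametrisation makes its information non-singular. However, its statistical curvature grows like $|\gamma_1|^{-2/3}$ as $\gamma_1\to0$, and no reparametrisation changes that. The classical expansions therefore break down near symmetry.

In this paper we develop the theory which replaces them. Our contributions are three-fold. Firstly, we give a necessary and sufficient condition for a second-order risk bound to be attainable by some non-random penalty. For the skew normal model the optimal coefficient does diverge, at the rate $n^{1/6}$, but it multiplies a penalty which is cubic in $\alpha$. Secondly, we give the corresponding condition for arbitrary estimators. It is strictly weaker, and everything it allows is attained by an MPLE with one data-driven coefficient. Thirdly, we show that penalties which are quadratic in $\alpha$ miss the optimal rate, whether their coefficient is pre-specified or cross-validated.

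Section 2 introduces the models and the estimators, and Section 3 states the theory. Section 4 evaluates the constants for the skew normal model. Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{Methodology}

We start from the skew normal model, extract the properties that we need, and then define the estimators.

\subsection{Location-scale model}

Let $X_0$ be standard normal and let $X_+$ be an independent half normal variable, standardised to mean zero and variance one. The third and fourth cumulants of $X_+$ are
\[
k_3=\sqrt2(4-\pi)/(\pi-2)^{3/2},\qquad k_4=8(\pi-3)/(\pi-2)^2 .
\]
A skew normal variable with mean $\mu$ and variance $\sigma^2$ can be written as $\mu+\sigma(\vartheta X_++\sqrt{1-\vartheta^2}X_0)$. Here $\alpha\mapsto\vartheta$ is an odd diffeomorphism of $\R$ onto $(-1,1)$, and $\gamma_1=k_3\vartheta^3$. In terms of the Hermite polynomials $H_i$, the density of $z=(y-\mu)/\sigma$ is
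\[
\phi(z)\{1+k_3\vartheta^3H_3(z)/6+k_4\vartheta^4H_4(z)/24+O(\vartheta^5)\}.
\]
The score for $\vartheta$ is therefore $\vartheta^2u_0$, where $u_0$ is smooth and
\begin{equation}\label{u0}
u_0=k_3H_3/2+\vartheta k_4H_4/6+O(\vartheta^2).
\end{equation}
Let $u_1/\sigma$ and $u_2$ be the scores for $\mu$ and $\log\sigma$. The functions $u_0,u_1,u_2$ are linearly independent for every $\vartheta$. At $\vartheta=0$ they are multiples of $H_3,H_1,H_2$. For $\alpha\neq0$, in the original variable $x$, they span the same space as $x-\alpha\phi(\alpha x)/\Phi(\alpha x)$, $x^2-1$ and $x\phi(\alpha x)/\Phi(\alpha x)$, whose independence is seen by letting $\alpha x\to\infty$.

\subsection{Variance-stabilising reparametrisation}

More generally, let $y_1,\dots,y_n$ be i.i.d.\ with log-density $l(y;\xi,a)$, where $\xi\in\R^d$ is a nuisance parameter and $a$ is a shape parameter. The parameter ranges over a compact box $\Theta=\Xi_1\times[-a_1,a_1]$. We assume the following.
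\begin{itemize}
\item[(A1)] The model is identifiable and $l$ is infinitely differentiable in $(\xi,a)$. For $l$ and each of its derivatives, the supremum of the absolute value over $\Theta$ has moments of all orders, bounded uniformly in the true parameter.
\item[(A2)] $\partial_al=pa^{p-1}\psi$ for an odd integer $p\ge3$ and a smooth $\psi$. The covariance matrix $I$ of $u=(\partial_\xi l,\psi)$ is positive definite on $\Theta$.
\item[(A3)] $I=\mathrm{diag}(I_\xi,1)$.
\item[(A4)] $\tau^2=E(\partial_a\psi)^2$ is positive at $a=0$. We write $\tau^2(\xi)$ for its value there.
\end{itemize}
Put $s=a^p$ and $\theta=(\xi,s)$, and regard $\Theta$ also as a box in $\theta$. Then $u$ is the score for $\theta$, and the Cram\'er--Rao bound for $s$ is $1/n$ everywhere.

Condition (A3) is a normalisation which can always be arranged near $a=0$. Indeed, in the coordinates $(\xi,a^p)$ the equation $\nabla s^TI^{-1}\nabla s=1$ takes the form $\partial_as=pa^{p-1}H(\xi,a,\partial_\xi s)$ with $H$ smooth and positive. The method of characteristics gives a smooth solution with $s(\xi,0)=0$. Take $s^{1/p}$ as the new shape, and label each integral curve of $I^{-1}\nabla s$ by its starting point at $a=0$. Thus $s$ is the signed information distance from the singular submodel.

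For the skew normal model this can be done globally, as in Cox and Reid (1987). Write $u_0=u^\perp+c_1u_1+c_2u_2$ with $u^\perp$ orthogonal to $u_1,u_2$. Label the solutions of $(\log\sigma)'=-\vartheta^2c_2$, $\mu'=-\sigma\vartheta^2c_1$ by their initial value $\xi$, and put $s=\int_0^\vartheta x^2\|u^\perp(\cdot,x)\|\,dx$. Then (A1)--(A3) hold with $p=3$ and $d=2$ on every compact box. The parameter $s$ depends on $\alpha$ alone, and $s\sim\gamma_1/\sqrt6$ as $\alpha\to0$. Since $c_1,c_2=O(\vartheta^2)$, equation (\ref{u0}) gives
\begin{equation}\label{tau}
\psi=\frac{H_3}{\sqrt6}+a\tau\frac{H_4}{\sqrt{24}}+O(a^2),\qquad \tau^2=\frac49\,6^{1/3}k_4^2k_3^{-8/3}.
\end{equation}
So (A4) holds, with $\tau(\xi)$ constant.

Throughout, $Z$ is standard normal, $x^\nu$ is the real root, and
\[
\nu=1/p,\qquad \ep=n^{-1/(2p)},\qquad h=\sqrt n\,s,\qquad w(h)=(1+h^2)^{-5/8}.
\]
In particular $a=\ep h^\nu$.

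\subsection{Maximum penalised likelihood estimation}

Let $l_n(\theta)=\sum_il(y_i;\theta)$. An MPLE is a measurable maximiser of $l_n-P_n$ over $\Theta$. A \emph{non-random penalty} is any sequence of non-random functions $P_n:\Theta\to(-\infty,\infty]$ such that
\begin{equation}\label{lip}
P_n(\xi',s)\le P_n(\xi,s)+C\sqrt n\,|\xi'-\xi|
\end{equation}
for some constant $C$. The dependence on the shape and on $n$ is otherwise unrestricted.

For an estimator $\tilde\theta=(\tilde\xi,\tilde s)$ with values in $\Theta$, we consider the two risks
\[
\MSE_n(\theta)=nE_\theta(\tilde s-s)^2,\qquad \GE_n(\theta)=2nE_\theta\KL(\theta,\tilde\theta)-d ,
\]
where $\KL(\theta,\theta')=E_\theta\{l(y;\theta)-l(y;\theta')\}$. The second is an affine function of the expected generalisation error, which cross-validation aims to minimise. Both tend to one for the MLE. Risks are evaluated on a smaller box $\Theta_0=\Xi\times\{|a|\le a_0\}$, which has non-empty interior and lies in the interior of $\Theta$.

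\subsection{A kurtosis-driven penalty}

Call a smooth function $m$ on $\Xi_1\times\R$ a \emph{slope with limit $\beta\ge0$} if
\[
|\partial_xm(\xi,x)|\le Cw(x),\qquad |\partial_\xi^i\{m(\xi,x)-\beta\sgn x\}|\le C(1+|x|)^{-1/4},\quad i=0,1,2.
\]
Let $r_0(x)=x^\nu$ and $r_1(x)=E(x+Z)^\nu$. Let $\chi=\partial_a\psi+pa^{p-1}$, which has mean zero, and let $\hat\theta$ be the MLE. We use the penalties
\begin{equation}\label{penalty}
P_{n}^{j,m}(\theta)=n^{-1/p}\int_0^{\sqrt ns}m(\xi,x)\,dx+j\hat\lambda\int_0^{\sqrt ns}\{r_0(x)-r_1(x)\}\,dx,\qquad j=0,1,
\end{equation}
where
\[
\hat\lambda=\ep\,n^{-1/2}\sum_{i=1}^n\chi(y_i;\hat\theta).
\]
For $j=0$ the penalty is non-random. It is a version of $\beta n^{1/2-1/p}|s|$ rounded at the origin. For $j=1$ we add a bounded function of $\sqrt ns$ with a data-driven coefficient. By (\ref{tau}), in the skew normal model near symmetry $\hat\lambda$ is asymptotically proportional to the sample excess kurtosis.

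\section{Asymptotic theory}

Conditions (A1)--(A4) are assumed from now on. By Plancherel's formula,
\begin{equation}\label{A}
\int_\R\{(x+y)^\nu-x^\nu\}^2dx=A|y|^{1+2\nu},\qquad A=\frac{4\cos^2(\pi\nu/2)\,\Gamma(1+\nu)^2}{\Gamma(2+2\nu)\cos(\pi\nu)} .
\end{equation}
Define
\[
\kappa_0(\xi)=\tau^2(\xi)\,A\,E|Z|^{1+2\nu},\qquad \kappa_1(\xi)=2^{\nu-1/2}\kappa_0(\xi)<\kappa_0(\xi).
\]
Errors are measured on the scale $e_n=n^{-1/p}w(h)+n^{-2/p}$. We first give the risk of the proposed estimators.

\begin{proposition}\label{prop}
For $j=0,1$ there is a continuous function $g_j$ on $\Xi\times\R$, with $|g_j|\le C(1+|h|)^{2\nu-2}$ and $\int g_j(\xi,h)\,dh=\kappa_j(\xi)$, such that the following holds. For every slope $m$ with limit $\beta$, the MPLE with penalty $P_n^{j,m}$ satisfies, uniformly on $\Theta_0$,
\[
\MSE_n(\theta)=1+n^{-1/p}\{g_j(\xi,h)-2E\,\partial_xm(\xi,h+Z)\}+\beta^2n^{-2/p}+o(e_n).
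\]
\end{proposition}

The case $j=0$, $m=0$ is the MLE. Its risk has a bump of height of order $n^{-1/p}$ over the region $|s|=O(n^{-1/2})$. A penalty can lower the bump at the price of a bias elsewhere. The main theorem gives the exact terms of this exchange.

A \emph{target} is a pair $(g,c)$, where $c\ge0$ and $g$ is continuous on $\Xi\times\R$ with $g/w\to0$ uniformly in $\xi$ as $|h|\to\infty$. An estimator \emph{attains} the target if, uniformly on $\Theta_0$,
\begin{equation}\label{target}
\MSE_n(\theta)\le1+n^{-1/p}g(\xi,h)+c\,n^{-2/p}+o(e_n).
\end{equation}

\begin{theorem}\label{th1}
Let $(g,c)$ be a target, and consider the condition
\begin{equation}\label{crit}
\int_\R g(\xi,h)\,dh+4\sqrt c\ \ge\ \kappa_j(\xi)\qquad\text{for all }\xi\in\Xi .
\end{equation}
\begin{enumerate}
\item[(i)] An MPLE with a non-random penalty can attain the target if and only if (\ref{crit}) holds with $j=0$.
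\item[(ii)] An arbitrary estimator can attain the target if and only if (\ref{crit}) holds with $j=1$.
\end{enumerate}
In each case it is attained with the penalty $P_n^{j,m_n}$, for suitable slopes $m_n$ whose limits tend to $\sqrt c$.
\end{theorem}

The same characterisation holds for the generalisation error, which does not depend on the parametrisation.

\begin{theorem}\label{th2}
Theorem \ref{th1} remains true when $\MSE_n$ is replaced by $\GE_n$ and $\kappa_j$ by $\kappa_j-\kappa_0/(3+2\nu)$.
\end{theorem}

Consider a target $(g_0-g^*,0)$, where $g^*\ge0$ is non-zero and $\int g^*dh\le\kappa_0-\kappa_1$. It asks for a gain of order $n^{-1/p}$ over the MLE near the singularity, with a loss of only $o(n^{-2/p})$ elsewhere. By Theorem \ref{th1}, the data-driven penalty achieves this and no non-random penalty does. Taking $g=0$ instead gives the minimax risks.

\begin{corollary}\label{cor}
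Let $\bar\kappa_j=\max_\Xi\kappa_j$. The smallest possible value of
\[
\limsup_{n\to\infty}\,n^{2/p}\Big\{\sup_{\Theta_0}\MSE_n-1\Big\}
\]
is $\bar\kappa_1^2/16$ over all estimators, and $\bar\kappa_0^2/16=2^{1-2/p}\,\bar\kappa_1^2/16$ over MPLEs with non-random penalties. The same holds for $\GE_n$ with the constants of Theorem \ref{th2} in place of $\kappa_j$, apart from the ratio $2^{1-2/p}$.

Moreover, suppose an estimator attains the optimal value $\bar\kappa_j^2/16$ of its class for $\MSE_n$, and $\kappa_j(\xi)=\bar\kappa_j$. Then, at $s=xn^{1/p-1/2}$,
\[
n^{1/2+1/p}E_\theta(\tilde s-s)\to-(\bar\kappa_j/4)\sgn x
\]
in $L^2(dx)$ on compact subsets of $\R\setminus\{0\}$.
\end{corollary}

Hence every optimal estimator shrinks $s$ by a constant amount on this scale, as a penalty proportional to $|s|=|a|^p$ does. The penalties of Azzalini and Arellano-Valle (2013) and Zhang and Wang (2024) are instead quadratic at $a=0$. The last theorem shows what this costs.

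\begin{theorem}\label{th3}
Let $P_n=\lambda\pen(a)$, where $\pen$ is smooth and non-negative, $\pen(0)=0$ and $\pen''(0)>0$.
\begin{enumerate}
\item[(i)] For every non-random sequence $\lambda=\lambda_n\ge0$,
$\ \liminf n^{1/p}\{\sup_{\Theta_0}\MSE_n-1\}>0$.
\item[(ii)] Fix $K\ge2$ and $\omega_0>0$. If $\lambda\in[0,\omega_0n]$ maximises the validated log-likelihood over $K$ folds of equal size, then $\liminf\sup_{\Theta_0}\MSE_n>1$.
\end{enumerate}
\end{theorem}

Part (ii) holds because the cross-validated estimator is exactly zero with non-vanishing probability when $a=0$. That such behaviour has a first-order price is a principle going back to H\'ajek (1972); see also Leeb and P\"otscher (2008).

\section{Numerical results}

For the skew normal model, (\ref{tau}) and (\ref{A}) give $\tau^2\approx0.618$ and $A\approx3.180$. With $E|Z|^{5/3}\approx0.898$ we obtain $\kappa_0\approx1.764$ and $\kappa_1\approx1.571$. Corollary \ref{cor} then yields the following leading terms. The last column describes the first term of (\ref{penalty}) for $n^{-1/2}\ll|\gamma_1|\ll1$.

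\begin{center}
\begin{tabular}{llcc}
\hline
Risk & Class of estimators & Smallest maximum risk & Optimal penalty\\
\hline
$\MSE_n$ & non-random penalties & $1+0.194\,n^{-2/3}$ & $0.180\,n^{1/6}|\gamma_1|$\\
$\MSE_n$ & all estimators & $1+0.154\,n^{-2/3}$ & $0.160\,n^{1/6}|\gamma_1|$\\
$\GE_n$ & non-random penalties & $1+0.103\,n^{-2/3}$ & $0.131\,n^{1/6}|\gamma_1|$\\
$\GE_n$ & all estimators & $1+0.074\,n^{-2/3}$ & $0.111\,n^{1/6}|\gamma_1|$\\
\hline
\end{tabular}
\end{center}

The second and fourth rows also use the data-driven term. Near symmetry its coefficient is $\hat\lambda\approx(\tau/\sqrt{24})\,n^{1/3}\hat\gamma_2$, where $\hat\gamma_2$ is the sample excess kurtosis. The sign has a simple explanation. Every asymmetric skew normal law is leptokurtic, so the likelihood reads chance kurtosis as evidence of skewness. The data-driven term offsets the excessive part of this response.

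\section{Discussion and Conclusion}

We have characterised the second-order risks attainable near a generic singularity of odd order. The results confirm two expectations of Zhang and Wang (2024): the penalty coefficient should diverge, and a data-driven penalty can outperform all pre-specified ones. They also show that the penalty should be cubic in $\alpha$, and that the kurtosis supplies all the data dependence needed.

The results have limits. The optimal gains are of second order, and at moderate $n$ terms of order $n^{-1}$ may be comparable to them. We have not studied finite-sample performance. The optimal slope has an explicit limit, but its rounding at the origin comes from an approximation argument. The parameter set is compact, so the divergence of the MLE at large $|\alpha|$ is not addressed. Squared error in $\alpha$ itself, singularities of even order and the multivariate skew normal model are not covered.

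\appendix
\section{Proofs}

The true parameter is $\theta\in\Theta_0$. Let $\G f=n^{-1/2}\sum_i\{f(y_i)-E_\theta f\}$ and, evaluating at $\theta$, put
\[
U=(U_\xi,S)=\G u,\qquad W=\G\partial_a\psi,\qquad W'=\G\partial_a^2\psi,\qquad \rho=\ep(1+|h|)^{\nu-1}.
\]
Let $\e$ be the last unit vector of $\R^{d+1}$. We write $O_*(x)$ for a variable whose $L^i$ norm is $O(x)$ for every $i$, uniformly on $\Theta_0$. An event is \emph{negligible} if its probability is $O(n^{-i})$ for every $i$. \emph{Locally} means for bounded $h$. By (A1) and the Rosenthal and Sobolev inequalities, $\sup_\Theta|\G f|=O_*(1)$ whenever $f$ is a derivative of $l$ or $\psi$ in $(\xi,a)$.

For $\theta'=\theta+t/\sqrt n\in\Theta$, write $t=(t_\xi,t_s)$ and $\delta=a'-a=\ep\{(h+t_s)^\nu-h^\nu\}$. Since $|h|\le C\sqrt n$ and $n^{-1/2}=\ep^p$, elementary estimates give
\begin{gather}
|\delta|\le C\rho(1+|t|),\qquad |a|^{p-1}\rho\le n^{-1/2}\le C\rho,\qquad |a|^{p-1}\le C\rho(1+|h|),\label{el1}\\
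|r_j(x+y)-r_j(x)|\le C|y||x|^{\nu-1},\qquad |r_0(x)-r_1(x)|\le C(1+|x|)^{\nu-2}.\label{el2}
\end{gather}
Also $\rho^2/(\ep^2w)\to0$ as $|h|\to\infty$. Together with $e_n\ge2\ep^3\sqrt w$, this gives $\ep^2\rho=o(e_n)$ uniformly. Differentiating $E\psi^2=1$ and $E\psi\,\partial_\xi l=0$ in $a$ shows that
\begin{equation}\label{orth}
E_\theta[\chi u]=O(|a|^{p-1}).
\end{equation}

We use Theorem 1 of Bonis (2020) in the following form. Let $i\ge2$. A normalised sum of $n$ centred i.i.d.\ vectors, with bounded moments of order $i+2$ and uniformly positive definite covariance, can be coupled with a Gaussian vector of the same covariance so that their $L^i$ distance is $O(n^{-1/2})$.

For an estimator $\tilde\theta$, write
\[
\tilde t=\sqrt n(\tilde\theta-\theta),\qquad T=\sqrt n\,\tilde s,\qquad D=T-h-S,\qquad b(h)=E_\theta D .
\]
Since $S$ is the score for $h$, we have $b'=E[SD]$. This gives the Cram\'er--Rao identity
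\begin{equation}\label{CR}
\MSE_n=1+2b'(h)+ED^2 .
\end{equation}

\begin{lemma}\label{L1}
Let $J(h,x)=\frac12\int_h^{h+x}\!\int_h^{h+x}(y^\nu-z^\nu)^2dy\,dz$. Simultaneously for all $\theta'\in\Theta$,
\begin{align}
n^{-1/2}\nabla l_n(\theta')={}&U-It+n^{-1/2}q(t)+O_*(n^{-1/2}\rho)(1+|t|)^4\nonumber\\
&+\e\big\{\delta W+\tfrac12\delta^2W'+\tfrac12\tau^2\ep^2\partial_xJ(h,t_s)+O_*(\rho^3)(1+|t|)^4\big\},\label{score}\\
2n\KL(\theta,\theta')={}&t^TIt+n^{-1/2}q_3(t)-\tau^2\ep^2J(h,t_s)+O(n^{-1/2}\rho+\rho^3)(1+|t|)^5 .\label{KL}
\end{align}
Here $q_3$ is a cubic form with bounded non-random coefficients. Each coordinate of $q=(q_\xi,q_s)$ is a quadratic form with bounded non-random coefficients, plus a linear form whose coefficients are centred normalised sums. Moreover,
\begin{equation}\label{glob}
C^{-1}|t|^2\le n\KL(\theta,\theta')\le C|t|^2,\qquad l_n(\theta')-l_n(\theta)\le O_*(1)|t|-C^{-1}|t|^2 .
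\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=\theta'-\theta$ and $\theta_x=\theta+x\Delta$, and let $a_x$ be the shape at $\theta_x$. Let $\Sigma(\theta^*,\theta^{**})=E_{\theta^*}[u(\theta^{**})u(\theta^*)^T]$. Then
\begin{equation}\label{int}
E_\theta u(\theta_y)=-\int_0^y\Sigma(\theta_x,\theta_y)\Delta\,dx,\qquad \KL(\theta,\theta')=\int_0^1\!\!\int_0^y\Delta^T\Sigma(\theta_x,\theta_y)\Delta\,dx\,dy .
\end{equation}
We claim that, for bounded linear maps $L_1,L_2$ depending on $\theta$,
\begin{equation}\label{Sig}
\Sigma(\theta_x,\theta_y)=I+xL_1\Delta+yL_2\Delta+O(|\Delta|^2+|\Delta||\delta|)-\e\e^T\{\tfrac12\tau^2(a_y-a_x)^2+O(|\delta|^3)\}.
\end{equation}
A function which is $C^1$ in $(\xi,s)$, with a gradient that is smooth in $(\xi,a)$, has a linear expansion with remainder $O(|\Delta|^2+|\Delta||\delta|)$. The density and $\partial_\xi l$ are of this kind, which settles the $\xi\xi$ block. The mixed entries vanish when $\theta^*=\theta^{**}$, and are of this kind in the argument that does not enter $\psi$. We expand them in that argument, starting from the diagonal. Twice the last entry equals
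\[
1+E_{\theta^*}\psi(\theta^{**})^2-E_{\theta^*}\{\psi(\theta^{**})-\psi(\theta^*)\}^2 .
\]
The middle term is one on the diagonal and is expanded in $\theta^*$ in the same way. The last term is expanded in $(\xi,a)$. This proves (\ref{Sig}).

Substituting (\ref{Sig}) into (\ref{int}) gives (\ref{KL}) and the non-random terms of (\ref{score}). The random terms come from expanding $\G\partial_\xi l(\theta')$ to first order in $\theta$ and $\G\psi(\theta')$ to second order in $(\xi,a)$. The bounds on $\KL$ follow from (\ref{int}) for small $\Delta$, and from identifiability and compactness otherwise. Finally, $|\G\{l(\theta')-l(\theta)\}|\le|\Delta|\sup_\Theta|\G u|$.
\end{proof}

\begin{lemma}\label{L2}
Suppose that $\tilde t=I^{-1}U+O_*(\rho+f_n)$ with non-random $f_n\to0$, and that
\begin{equation}\label{Rdef}
R=\ep\{r_j(T)-h^\nu\}W+n^{-1/2}q_s(\tilde t)+N,\qquad N=O_*(\rho^2).
\end{equation}
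Then $R=O_*(\rho)$, $\ |ER|\le C(\rho^2+\rho f_n+n^{-1/2})$ and $|E[SR]|\le C\rho(\rho+f_n)$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{el1}) and (\ref{el2}). A product of three centred normalised sums has mean $O(n^{-1/2})$. Hence the term $n^{-1/2}q_s(\tilde t)$ contributes $O\{n^{-1/2}(\rho+f_n)\}$ to $E[SR]$. It contributes $O(n^{-1/2})$ to $ER$.

It remains to bound $\ep E[S^i\{r_j(T)-h^\nu\}W]$ for $i=0,1$. Adding an independent standard normal variable to $W$ leaves this mean unchanged and makes the covariance of $(S,W)$ uniformly positive definite. Couple the resulting pair with a Gaussian pair $(Z,W^\circ)$ in a sufficiently high $L^{i'}$ norm. Up to $O(n^{-1/2}\rho)$, the mean is
\begin{equation}\label{two}
\ep E[Z^i\{r_j(h+Z)-h^\nu\}W^\circ]+\ep E[Z^i\{r_j(T)-r_j(h+Z)\}W^\circ].
\end{equation}
The first term equals $\ep\,\mathrm{cov}(S,W)E[Z^{i+1}\{r_j(h+Z)-h^\nu\}]$. The last mean is $O\{(1+|h|)^{\nu-1-i}\}$, by Taylor expansion and, for $i=1$, the symmetry of $Z$. By (\ref{orth}) and (\ref{el1}), the first term is $O(n^{-1/2})$ for $i=0,1$, and it is also $O(\rho^2)$ for $i=1$.

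For $1<k<1/(1-\nu)$, the $L^k$ norm of $|h+Z|^{\nu-1}$ is $O\{(1+|h|)^{\nu-1}\}$. By (\ref{el2}) and H\"older's inequality, the second term of (\ref{two}) is therefore $O\{\rho(\rho+f_n)\}$.
\end{proof}

The next lemma is the source of the two constants.

\begin{lemma}\label{L3}
Fix $\xi$. For every estimator,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\ \ep^{-2}\int_{-M}^ME_\theta D^2\,dh\ge\kappa_1(\xi).
\]
The bound improves to $\kappa_0(\xi)$ if, for every fixed $h$, the estimator coincides with probability tending to one with an MPLE whose penalty is non-random.
\end{lemma}

\begin{proof}
Let $S_0,W_0$ be the values of $S,W$ at $h=0$. Apply (\ref{score}) at $(\xi,0)$ with $t=h\e$. Under $h=0$, uniformly in $|h|\le M$, the score $S$ at $h$ satisfies
\begin{equation}\label{move}
h+S=S_0+\ep h^\nu W_0+o_p(\ep),
\end{equation}
and the likelihood ratio of $h$ to $0$ is $\exp\{hS_0-h^2/2+o_p(1)\}$. The pair $(S_0,W_0)$ is asymptotically $N(0,\mathrm{diag}(1,\tau^2))$. Change measure to $h=0$, minimise over the value $v$ of $(T-S_0)/\ep$, and apply Fatou's lemma. The lower limit is at least
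\[
\tau^2\int_\R\inf_v\int_{-M}^M(v-h^\nu)^2\phi(h-x)\,dh\,dx .
\]
As $M\to\infty$ this increases to $\tau^2\int\mathrm{var}\{(x+Z)^\nu\}dx$. Writing the variance with an independent copy of $Z$ and using (\ref{A}), we get
\begin{equation}\label{k1}
\tau^2\int\mathrm{var}\{(x+Z)^\nu\}\,dx=\tfrac12\tau^2A\,E|\sqrt2Z|^{1+2\nu}=\kappa_1 .
\end{equation}

For the second claim, by Fatou's lemma and (\ref{A}), it suffices to prove for each fixed $h$ that
\begin{equation}\label{point}
\liminf\ep^{-2}ED^2\ge\tau^2E\{(h+Z)^\nu-h^\nu\}^2 .
\end{equation}
We may work along a subsequence on which $\ep^{-2}ED^2$ is bounded. Then $\tilde t_s=S+O_p(\ep)$. Comparing $\tilde\theta$ with $(\xi,\tilde s)$ and using (\ref{lip}) and (\ref{glob}) gives $\tilde t_\xi=O_p(1)$. We show that, whatever the penalty, $\tilde t_s$ is determined up to $o_p(\ep)$ by a vector $V$ which is asymptotically independent of $W$.

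\emph{Step 1: the vector $V$.} By Gaussian coupling and (\ref{orth}), there are independent $U^\circ=(U^\circ_\xi,S^\circ)\sim N(0,I)$ and $W^\circ\sim N(0,\tau^2(\xi))$ with $U-U^\circ=O_p(n^{-1/2})$ and $W-W^\circ=o_p(1)$. For fixed $x$, the map $z\mapsto z+\ep x\{(h+z)^\nu-h^\nu\}$ tends to the identity in $C^1$ on compact sets avoiding $-h$. Hence the law of
\[
\big(U^\circ+\ep\{(h+S^\circ)^\nu-h^\nu\}W^\circ\e,\ W^\circ\big)
\]
is within $o(1)$ of the law of $(U^\circ,W^\circ)$ in total variation. By maximal coupling there are independent $V\sim N(0,I)$ and $W^*\sim N(0,\tau^2(\xi))$ such that
\[
V_\xi=U_\xi+O_p(n^{-1/2}),\qquad V_s=S+\ep\{(h+S)^\nu-h^\nu\}W+o_p(\ep),\qquad W^*=W+o_p(1).
\]

\emph{Step 2: localisation.} Let $V_0=\ep\lfloor V_s/\ep\rfloor$ and $\mathcal S=\{t:|t_\xi|\le M,\ |t_s-V_0|\le M\ep\}$. Then $\limsup_nP(\tilde t\notin\mathcal S)\to0$ as $M\to\infty$. By (\ref{score}), the gradient on $\mathcal S$ of
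\[
l_n(\theta+t/\sqrt n)-\{t^TV-t^TIt/2\}
\]
is $O_p(n^{-1/2})$ in $t_\xi$ and $o_p(\ep)$ in $t_s$. Its oscillation on $\mathcal S$ is thus $o_p(\ep^2)$. Choose a non-random $\eta=o(\ep)$ such that the oscillation is at most $\eta^2$ with probability tending to one.

\emph{Step 3: convexity.} Define
\[
F(x)=\sup_{t\in\mathcal S}\{t_\xi^TV_\xi+(t_s-V_0)x-t^TIt/2-P_n(\theta+t/\sqrt n)\},
\]
and put $F=0$ if this is not finite. The function $F$ is convex, $M\ep$-Lipschitz and determined by $(V_\xi,V_0)$. Suppose that $\tilde t\in\mathcal S$ is the MPLE and that the oscillation bound holds. Then $\tilde t$ attains the supremum at $x=V_s$ to within $\eta^2$. Using $\tilde t$ as a candidate at $x=V_s\pm\eta$ gives
\[
\frac{F(V_s)-F(V_s-\eta)}\eta-\eta\ \le\ \tilde t_s-V_0\ \le\ \frac{F(V_s+\eta)-F(V_s)}\eta+\eta .
\]
For fixed $F$, the difference of the two quotients is non-negative and its integral over $V_s\in\R$ is at most $2M\ep\eta$. With probability tending to one, the density of $V_s$ given $(V_\xi,V_0)$ is at most $2/\ep$. The difference is therefore $O_p(\eta)$.

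Consequently, on $\{\tilde t\in\mathcal S\}$ there is a non-random function $F_n$ such that
\[
D/\ep=(\tilde t_s-S)/\ep=F_n(V)+\{(h+V_s)^\nu-h^\nu\}W^*+o_p(1).
\]
Condition on $V$. The mean of $\min(x^2,L)$ under a normal law of given variance is smallest when that law is centred. Hence
\[
\liminf\ep^{-2}ED^2\ge E\min\big[\{(h+V_s)^\nu-h^\nu\}^2W^{*2},L\big]-L\limsup P(\tilde t\notin\mathcal S).
\]
Letting $M\to\infty$ and then $L\to\infty$ proves (\ref{point}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
By (\ref{glob}), the MLE has $\hat t=O_*(1)$. Put $\hat W=\hat\lambda/\ep$, and let $\theta_x$ run along the segment from $\theta$ to $\hat\theta$. As in (\ref{int}), with $\hat\theta$ held fixed inside the expectation,
\[
\hat W=\G\chi(\hat\theta)-\int_0^1\hat t^{\,T}E_{\theta_x}[\chi(\hat\theta)u(\theta_x)]\,dx .
\]
By (\ref{orth}) and Taylor expansion,
\begin{equation}\label{What}
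\hat W-W=(\hat a-a)W'-\hat t^{\,T}E_\theta[u\,\partial_a\chi]\int_0^1(\hat a-a_x)\,dx+O_*(|a|^{p-1}+\rho^2+n^{-1/2}).
\end{equation}
In particular $\hat W-W=O_*(\rho+|a|^{p-1})$. The gradient of the penalty in $t$ is thus $O_*(1)$, uniformly on $\Theta$, and (\ref{glob}) gives $\tilde t=O_*(1)$.

Outside a negligible event, $\tilde\theta$ is interior and solves the likelihood equations. All terms in these equations have polynomially bounded moments, so that event can be absorbed in the remainders. By (\ref{score}),
\[
\tilde t_\xi=I_\xi^{-1}U_\xi+O_*(n^{-1/2}+\ep^2),\qquad T-h=S+R-\ep^2m(\tilde\xi,T).
\]
Here $R$ has the form (\ref{Rdef}) with
\[
N=\tfrac12\delta^2W'+\tfrac12\tau^2\ep^2\partial_xJ(h,\tilde t_s)-j\ep(\hat W-W)\{r_0(T)-r_1(T)\}+O_*(n^{-1/2}\rho+\rho^3).
\]
By (\ref{el1}) and (\ref{el2}), $N=O_*(\rho^2)$ and $R=O_*(\rho)$. So Lemma \ref{L2} applies with $f_n=\ep^2$, and with $f_n=0$ if $m=0$.

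Now let $(\xi,h)$ converge as $n\to\infty$. Then $(U,W,W')$ has a Gaussian limit, and both $\tilde t$ and $\hat t$ equal $I^{-1}U+o_p(1)$. By (\ref{What}), $N/\ep^2$ equals, up to $o_p(1)$, a continuous function of $(\xi,h,U,W,W')$ which does not involve $m$. Moreover, $R/\ep$ and $(T-h-S)/\ep$ both equal $\{r_j(h+S)-h^\nu\}W+o_p(1)$. Hence
\begin{equation}\label{R2}
\ep^{-2}ER^2\to\tau^2(\xi)E\{r_j(h+Z)-h^\nu\}^2 .
\end{equation}
In the proof of Lemma \ref{L2}, all contributions to $E[SR]$ are locally $o(\ep^2)$, except $E[SN]$ and the second term of (\ref{two}). After division by $\ep^2$, the integrand of the latter is
\[
ZW^\circ r_j'(h+Z)\{r_j(h+Z)-h^\nu\}W+o_p(1),
\]
and it is uniformly integrable by the same H\"older bound. So $\ep^{-2}E[SR]$ converges to a limit $\tilde g_j$ which depends only on the limit of $(\xi,h)$. Since the sequence was arbitrary, the convergence is locally uniform and $\tilde g_j$ is continuous.

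Define $g_j$ as $2\tilde g_j$ plus the limit in (\ref{R2}). Lemma \ref{L2} gives $|g_j|\le C(1+|h|)^{2\nu-2}$. For $m=0$ we have $D=R$ and $E[SR]=b'$, so
\[
\int_{-M}^M\tilde g_j\,dh=\lim\ep^{-2}\{b(M)-b(-M)\}=O(M^{2\nu-2})
\]
by Lemma \ref{L2}. Thus $\int\tilde g_j\,dh=0$. The limit in (\ref{R2}) integrates to $\kappa_0$ for $j=0$ by (\ref{A}). For $j=1$, the substitution $x=h+Z$ and (\ref{k1}) give $\kappa_1$. Hence $\int g_j\,dh=\kappa_j$.

Using local convergence for bounded $h$ and Lemma \ref{L2} for large $h$, we obtain $E(S+R)^2=1+\ep^2g_j+o(e_n)$. Put $\tilde m=m(\tilde\xi,T)$. Gaussian coupling, the bound on $\partial_xm$ and integration by parts give
\[
E[S\tilde m]=E\,\partial_xm(\xi,h+Z)+O\{n^{-1/2}+(\rho+\ep^2)w(h)\}.
\]
Finally, $\ep^2E[R\tilde m]=O(\ep^2\rho)=o(e_n)$ and $\ep^4E\tilde m^2=\ep^4\beta^2+O\{\ep^4(1+|h|)^{-1/4}\}=\ep^4\beta^2+o(e_n)$. Expanding $E(S+R-\ep^2\tilde m)^2$ gives the result.
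\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Necessity.} We use the van Trees argument (Gill and Levit, 1995), keeping its remainder. The weight below is the squared ground state of a one-dimensional point potential, as in the weak-coupling limit of Simon (1976). Fix $\xi$, multiply (\ref{CR}) by $e^{-k|h|}$ and integrate by parts over $|h|\le H=\sqrt n\,a_0^p$. When the risk is bounded, so is $b$, and
\begin{equation}\label{VT}
\int(\MSE_n-1)e^{-k|h|}dh=\int E(D+k\sgn h)^2e^{-k|h|}dh-2k+O(e^{-kH}).
\end{equation}
Take $k=\beta\ep^2$ with $\beta>0$. Since $p\ge3$, $kH$ grows like a power of $n$. By (\ref{target}),
\begin{equation}\label{VT2}
\ep^{-2}\int E(D+k\sgn h)^2e^{-k|h|}dh\le\int g\,dh+2\beta+2c/\beta+o(1).
\end{equation}
As $k=o(\ep)$, Lemma \ref{L3} shows that the lower limit of the left side is at least $\kappa_1$, and at least $\kappa_0$ for a non-random penalty. Taking the infimum over $\beta$ gives (\ref{crit}).

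\emph{Sufficiency.} Let $\mathcal C$ be the space of continuous functions $F$ on $\R$ with $F/w\to0$ at infinity, normed by $\sup|F|/w$. The convolutions $v*\phi$ with $v\in C_c^\infty$ are dense in $\mathcal C$. Indeed, a continuous functional annihilating them is a tempered measure whose convolution with $\phi$ is zero. It vanishes because the Fourier transform of $\phi$ has no zeros.

Fix $\beta>\sqrt c$ and $\eta>0$. The map $\xi\mapsto(g_j-g)(\xi,\cdot)$ is continuous into $\mathcal C$. A finite partition of unity therefore gives a smooth $v(\xi,x)$, compactly supported in $x$, such that $|g_j-g-v*\phi|\le\eta w$ on $\Xi\times\R$. Define
\[
y(\xi)=\frac{4\beta-\int v(\xi,x)\,dx}{\int w},\qquad m(\xi,x)=-\beta+\frac12\int_{-\infty}^x\{v(\xi,z)+y(\xi)w(z)\}\,dz .
\]
Then $m$ is a slope with limit $\beta$. By (\ref{crit}), $\int v\,dx\le4\sqrt c+\eta\int w$ on $\Xi$, so that $y\ge4(\beta-\sqrt c)/\int w-\eta$. Since $w*\phi\ge w/C$, for small $\eta$ we obtain
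\[
2E\,\partial_xm(\xi,h+Z)=v*\phi+y\,w*\phi\ge g_j-g .
\]
By Proposition \ref{prop}, the penalty $P_n^{j,m}$ attains $(g,\beta^2)$. For $j=0$ it satisfies (\ref{lip}) with $C=1$ for large $n$. Letting $\beta\downarrow\sqrt c$ sufficiently slowly with $n$ gives the slopes $m_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Put $\omega=1/(20p)$. Given an estimator, replace it by the MLE whenever $\sqrt n|\tilde\theta-\hat\theta|>n^\omega$. By (\ref{glob}), this does not increase the loss outside a negligible event. If $\GE_n$ is bounded, the estimator is unchanged with probability tending to one, so Lemma \ref{L3} still applies. We may therefore assume that $|\tilde t|\le2n^\omega$ outside a negligible event. The estimators of Proposition \ref{prop} already have this property.

Write $\mathbf D=\tilde t-I^{-1}U=(D_\xi,D)$ and $\Psi(t)=n^{-1/2}q_3(t)-\tau^2\ep^2J(h,t_s)$. The gradient of $\Psi$ is $O(n^{-1/2}+\rho^2)(1+|t|)^3$. Outside a negligible event,
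\[
|\Psi(\tilde t)-\Psi(I^{-1}U)|\le n^{-\omega}|\mathbf D|^2+Cn^{7\omega}(n^{-1}+\rho^4).
\]
The last term and the remainder in (\ref{KL}) are $o(e_n)$.

Let $\gamma(\xi,h)=\tau^2(\xi)EJ(h,Z)$, which is $O\{(1+|h|)^{2\nu-2}\}$. We have $Eq_3(I^{-1}U)=O(n^{-1/2})$ and $\ep^2J(h,S)=O_*(\rho^2)$. The central limit theorem then gives $E\Psi(I^{-1}U)=-\ep^2\gamma+o(e_n)$. Thus
\begin{equation}\label{GEexp}
\GE_n=\MSE_n-\ep^2\gamma+2E[U_\xi^TD_\xi]+E[D_\xi^TI_\xi D_\xi]+O(n^{-\omega}E|\mathbf D|^2)+o(e_n).
\end{equation}
By (\ref{A}),
\[
\int\gamma\,dh=\frac{\tau^2A\,E|Z|^{3+2\nu}}{(2+2\nu)(3+2\nu)}=\frac{\kappa_0}{3+2\nu}.
\]

For sufficiency, consider the penalty $P_n^{j,m}$. Its gradient in $t_\xi$ at $\tilde\theta$ is $n^{-1/2}\ep^2\int_0^T\partial_\xi m(\tilde\xi,x)\,dx$. This equals a non-random vector $z_n=O(\ep^2n^{-1/8})$ plus $O_*(n^{-1/2}\ep^2)$. By (\ref{score}),
\[
I_\xi D_\xi=n^{-1/2}q_\xi(I^{-1}U)-z_n+O_*\{n^{-1/2}(\rho+\ep^2)\}.
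\]
Hence $E[U_\xi^TD_\xi]$ and $E|D_\xi|^2$ are $o(e_n)$, while $ED^2=O(e_n)$. So $\GE_n=\MSE_n-\ep^2\gamma+o(e_n)$, and the construction in the proof of Theorem \ref{th1} applies with $g+\gamma$ in place of $g$.

For necessity, let $\pi$ be a $C^1$ density with finite Fisher information, supported in the interior of $\Xi$. Differentiation under the integral sign gives $E[U_\xi^TD_\xi]=n^{-1/2}\mathrm{div}_\xi ED_\xi$. Integration by parts and the Cauchy--Schwarz inequality yield
\[
2\int E[U_\xi^TD_\xi]\,\pi\,d\xi\ge-\frac12\int E[D_\xi^TI_\xi D_\xi]\,\pi\,d\xi-\frac Cn .
\]
The remaining half of the quadratic term in (\ref{GEexp}) absorbs $n^{-\omega}E|D_\xi|^2$. Also $D^2\le2(D+k\sgn h)^2+2k^2$. Integrate (\ref{GEexp}) against $\pi(\xi)e^{-k|h|}$ with $k=\beta\ep^2$, and use (\ref{VT}). We obtain the $\pi$-average of (\ref{VT2}), with $g+\gamma$ in place of $g$ and a factor $1-o(1)$ on the left. Lemma \ref{L3} and Fatou's lemma give
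\[
\int\Big\{\int(g+\gamma)\,dh+4\sqrt c-\kappa_j\Big\}\pi\,d\xi\ge0 .
\]
The expression in braces is continuous in $\xi$ and $\pi$ is arbitrary, so it is non-negative on $\Xi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply the two theorems with $g=0$. In the sufficiency proof, a smaller $\eta$ gives $2E\,\partial_xm\ge g_j-g+\eta w$. This margin absorbs the part $o(\ep^2w)$ of the error. Thus, for every $\beta>\bar\kappa_j/4$, the maximum risk is at most $1+\{\beta^2+o(1)\}\ep^4$, and a diagonal choice attains $\bar\kappa_j^2/16$. Necessity excludes any smaller value. The same argument applies to $\GE_n$.

For the last claim take $\beta=\bar\kappa_j/4$ in (\ref{VT2}), whose right side is then $\bar\kappa_j+o(1)$. By Lemma \ref{L3}, bounded values of $h$ already account for $\bar\kappa_j$. The contribution of $h=x/\ep^2$, with $x$ in a compact set not containing zero, therefore tends to zero. By Jensen's inequality, $\int\{\ep^{-2}b(x/\ep^2)+\beta\sgn x\}^2dx\to0$ over that set.
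\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Fix $\xi$. We argue by contradiction and pass to subsequences freely. If either claim fails, then $\sup\MSE_n\le1+o(1)$. Using (\ref{VT}) with a fixed small $k$ gives $\limsup\int_{-1}^1ED^2dh\le Ck$. So $ED^2\to0$ for some fixed $h$. By (\ref{move}) and mutual contiguity, $T=S+o_p(1)$ under $h=0$. In particular,
\begin{equation}\label{nozero}
P_0(T=0)\to0 .
\end{equation}

Put $\Lambda=\lambda\ep^2\pen''(0)/2$. As a function of $x=\sqrt ns$, for $a=o(1)$, the penalty satisfies
\[
P(x)\sim\Lambda|x|^{2\nu},\qquad xP'(x)\sim2\nu P(x).
\]
The estimate $T$ maximises $L-P$, where $L(x)=l_n(\tilde\xi,x/\sqrt n)$. We use two observations.

First, suppose that $X\neq0$, that $|T|\le3|X|$, and that $L'(x)=X-x+o(|X|)$ for $|x|\le3|X|$. Then
\begin{equation}\label{gap}
\text{either}\quad T=0\ \text{ and }\ |X|^{2-2\nu}\le3\Lambda,\qquad\text{or}\quad T/X\ge1/3 .
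\end{equation}
For $T=0$ this follows by comparison with $x=X$. If $T\ne0$, then $L'(T)=P'(T)$, so $T$ has the sign of $X$. Also $L(T)-L(0)\ge P(T)=\{p/2+o(1)\}TL'(T)$, which gives $T/X\ge(p-2)/(p-1)-o(1)$.

Second, under $h=0$, (\ref{glob}) gives $\tilde t=O_p(1)$ uniformly in $\lambda$, and $L'(x)=S-x+o_p(1)$ on compact sets. From $L(T)-L(0)\ge P(T)$ we get
\begin{equation}\label{big}
T\ne0\quad\Longrightarrow\quad\Lambda\le C\{|S|+o_p(1)\}^{2-2\nu}.
\end{equation}

(i) Suppose that $\sup\MSE_n\le1+o(\ep^2)$. By (\ref{nozero}) and (\ref{big}), $\Lambda\to0$. Fix $h$. Then $P(h)\le1$ eventually, so $\tilde t=O_*(1)$. Put $F=L'(T)$. By (\ref{score}), $T=h+S+R-F$, with $R$ as in (\ref{Rdef}) for $j=0$.

Let $X=h+S-\ep h^\nu W$ and $\zeta=\ep^{1+\nu/2}$. Note that $\ep|x|^\nu+\ep^2\le2\ep^{\nu/2}(|x|+\zeta)$. Hence, for small $\omega'>0$ and outside a negligible event, (\ref{score}) gives
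\[
L'(x)=X-x+o(|x|+\zeta),\qquad|x|\le n^{\omega'} .
\]
Since $TF\ge0$, it follows that $|T|+|F|\le2|X|+\zeta$. When $|X|\ge\zeta$, both cases of (\ref{gap}) give $|F|\le C\Lambda|X|^{2\nu-1}$. Combining the two bounds, $F=O_*(f_n)$ with
\[
f_n=\zeta+\Lambda^{1/(2-2\nu)}=o(\ep+\sqrt\Lambda).
\]
By the Berry--Esseen theorem, $P(|X|\le x)\le Cx$ for $x\ge\zeta$. So the event $|X|<\zeta$ contributes $O(\zeta^2)=o(\ep^2)$ to $EF$, and $|X|^{2\nu-1}1\{|X|\ge\zeta\}$ is uniformly integrable. As $T=X+o_p(1)$,
\[
EF=\Lambda B(h)+o(\ep^2+\Lambda),\qquad B(h)=2\nu E\big[\sgn(h+Z)|h+Z|^{2\nu-1}\big].
\]
Here $B(1)>0$ and $B(h)\to0$ as $|h|\to\infty$. Lemma \ref{L2} now gives, for each fixed $h$ and with $C$ independent of $h$,
\[
|b(h)+\Lambda B(h)|\le C\ep^2(1+|h|)^{2\nu-2}+o(\ep^2+\Lambda).
\]
On the other hand, (\ref{CR}) implies that, for fixed $h_1<h_2$,
\[
2\{b(h_2)-b(h_1)\}+\int_{h_1}^{h_2}ED^2dh\le o(\ep^2).
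\]
If $\Lambda/\ep^2\to\infty$, this fails on $[1,M]$ once $B(M)<B(1)$. If $\Lambda/\ep^2$ is bounded, it fails on $[-M,M]$ for large $M$, by Lemma \ref{L3}.

(ii) Work under $h=0$. Let $Z_i$ be the contribution of fold $i$ to $S$. The $Z_i$ are asymptotically independent $N(0,1/K)$ variables. For $0<\eta<1/2$, the event
\[
\mathcal E=\{|S|\le\eta,\ \ 1\le|Z_i|\le2K\text{ for all }i\}
\]
has positive limiting probability. Let $x_i$ be $\sqrt n$ times the estimate of $s$ computed without fold $i$. It maximises a penalised function whose unpenalised derivative is $S-Z_i-(1-1/K)x+o_p(1)$. By (\ref{score}), the corresponding estimate of $\xi$ does not depend on $\lambda$ up to $o_p(n^{-1/2})$. Hence, uniformly in $\lambda$, the validated log-likelihood equals
\[
\sum_{i=1}^K\{x_iZ_i-x_i^2/(2K)\}+o_p(1)
\]
plus a term free of $\lambda$.

The following statements hold on $\mathcal E$ outside an event of probability $o(1)$. The quantity $S-Z_i$ has sign opposite to $Z_i$ and modulus at least $1/2$. By (\ref{gap}), applied after dividing the objective by $1-1/K$, either $x_i=0$ or $x_iZ_i\le-1/6$. All $x_i$ vanish at $\lambda=\omega_0n$, by the argument for (\ref{big}). So all $x_i$ vanish at the selected $\lambda$. Then (\ref{gap}) gives $\Lambda\ge\Lambda_0$ for a positive constant $\Lambda_0$ independent of $\eta$. For small $\eta$, (\ref{big}) forces $T=0$. This contradicts (\ref{nozero}).
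\end{proof}

\end{document}
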